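\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]

\title{A Deterministic Proof that Robot-Centric Sampling\\ Can Fail Where Human-Centric Sampling Succeeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that learns from demonstrations can be trained on the states its supervisor visits, known as Human-Centric (HC) sampling, or on the states it visits itself, known as Robot-Centric (RC) sampling. Laskey et al.\ proved that in some environments HC converges to the best policy in the class, while RC, started from $m$ demonstrations, converges to a worse one with probability at least $ce^{-m}$. Their proof estimates the probability of a misleading initial sample. We give a proof of a few lines that involves no randomness. In a scalar linear system, adapted from an example of Cheng and Boots, both learners return the mean of their labels clipped to $[1,2]$. Every demonstration has label $0$ and every robot rollout has label at least $4$. Hence HC always returns the best policy, and RC returns the worst once it has made $m$ rollouts. This also raises the failure probability from $ce^{-m}$ to $1$.
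\end{abstract}

\section{Introduction}
In Learning from Demonstrations (LfD), a policy is fitted to states that a supervisor has labeled with controls. Human-Centric (HC) sampling, or behavior cloning, takes these states from the supervisor's trajectories. Robot-Centric (RC) sampling, of which DAgger~\cite{ross2011} is the standard instance, keeps adding the states reached by the learned policy. Since the robot is judged on the states it reaches, one might expect RC to do at least as well as HC given unlimited data.

Laskey et al.~\cite[Theorem 5.1]{laskey2017} showed that this is false. They gave an environment and a policy class with a unique optimal policy, such that HC converges to this policy almost surely, while RC, initialized with $m$ demonstrations, converges elsewhere with probability at least $ce^{-m}$ for a universal constant $c>0$.

Their environment is a tree with one random transition, and their argument has three parts. The law of large numbers gives the convergence of HC. A majority count shows that RC, once it has adopted the wrong policy, keeps it. Finally, Slud's inequality~\cite{slud1977} and a Gaussian tail estimate bound from below the chance that the first $m$ demonstrations favor the wrong policy.

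This paper dispenses with all three parts. We arrange that the rollouts of \emph{every} policy in the class, including the optimal one, produce labels that favor the same wrong policy. RC then needs no bad luck to fail, and the proof does not need to know which policies it rolls out. All that remains is to bound an average.

\section{Related Work}
We review the results on the two sampling methods that bear on the proof.

\noindent\textbf{HC:} Pomerleau used HC to train a network to steer a vehicle~\cite{pomerleau1989}. Ross and Bagnell showed that the cost of its errors can grow quadratically with the horizon~\cite{ross2010}. Foster et al.\ obtained better horizon dependence under the logarithmic loss when the class contains the supervisor~\cite{foster2024}. Here, as in~\cite{laskey2017}, the supervisor lies outside the class.

\noindent\textbf{RC:} Ross et al.\ introduced DAgger and analyzed it through regret~\cite{ross2011}. Laskey et al.\ argued, and illustrated with a simulated point mass, that labels gathered after the robot's own errors can spoil the fit~\cite{laskey2017}. Our example is an exact instance of that effect. Lee et al.\ studied the convergence of RC through dynamic regret~\cite{lee2018}. Li and Zhang used a class of two policies and an advantage-based loss to show a limitation of no-regret reductions~\cite[Proposition 7]{li2024}.

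The closest construction is that of Cheng and Boots~\cite[Section 4]{cheng2018}. From it we borrow a two-stage deterministic system with constant policies, a linear supervisor and a quadratic loss, in which the label is a multiple of the control just applied. Their class contains a constant with zero loss. Training on demonstrations finds this constant and RC then stays there, so their example does not give the theorem as it stands. They instead perturb the initial policy and show that the iterates diverge. Our change is to restrict the class to an interval that excludes the perfect constant. One endpoint is then the HC solution and the other is the RC limit.

\noindent\textbf{Retraining:} In performative prediction, Perdomo et al.\ distinguish fixed points of retraining from models that are optimal when deployed~\cite{perdomo2020}. Miller et al.\ showed, also with data proportional to the deployed parameter, that a fixed point can be the worst model in the class~\cite[Proposition 2.1]{miller2021}. The RC limit below is such a point. Their example involves no supervisor demonstrations and no comparison with HC.

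\section{Problem Statement and Background}\label{sec:ps}
We use the setting of~\cite[Section III]{laskey2017}.

\noindent\textbf{Modeling Choices and Assumptions:} An environment consists of a state space $\mathcal X$, a control space $\mathcal U$, an initial state distribution, stationary Markov dynamics, a horizon $T$ and a loss $l:\mathcal U\times\mathcal U\to[0,\infty)$. The loss may be an indicator or a continuous function. A supervisor $\pi^*:\mathcal X\to\mathcal U$ labels states with controls. Labels are exact, as they are in the original proof.

\noindent\textbf{Policies and Objective:} The robot chooses among policies $\pi_\theta:\mathcal X\to\mathcal U$ with $\theta\in\Theta$. Rolling out $\pi_\theta$ gives a trajectory $\tau=(x_0,u_0,\dots,x_T,u_T)$ with law $p(\tau\mid\theta)$. The loss of $\theta$ on a trajectory is
\[
J(\theta,\tau)=\sum_{t=1}^{T} l\bigl(\pi_\theta(x_t),\pi^*(x_t)\bigr),
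\]
and the goal is to minimize
\[
F(\theta)=E_{p(\tau\mid\theta)}\,J(\theta,\tau).
\]
As in the theorem of~\cite{laskey2017} and its proof, $\theta^*$ denotes the minimizer of $F$ over $\Theta$. Given trajectories $\tau_1,\dots,\tau_N$, both methods return
\begin{equation}\label{eq:fit}
\operatorname*{arg\,min}_{\theta\in\Theta}\ \sum_{i=1}^N J(\theta,\tau_i).
\end{equation}

\noindent\textbf{HC:} All $N$ trajectories are demonstrations, that is, rollouts of $\pi^*$. The result is $\theta^N_{HC}$.

\noindent\textbf{RC:} The first $m\ge1$ trajectories are demonstrations. For $N=m,m+1,\dots$ two steps alternate.

\emph{Step 1:} Compute $\theta^N_{RC}$ from $\tau_1,\dots,\tau_N$ by~\eqref{eq:fit}.

\emph{Step 2:} Roll out this policy to obtain $\tau_{N+1}$, and have the supervisor label its states.

\section{Theoretical Analysis}
We first prove the theorem. We then check that the conclusion survives several changes of convention. The proof does not depend on these checks.

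\subsection{Algorithm Consistency}
Picture a robot that should stay at the origin but must apply a constant push of strength between $1$ and $2$. The supervisor does not push at all, so the best imitation is the weakest push. Any push, however, takes the robot to a state from which the supervisor would use a much stronger control to return. RC records these corrections and learns to push harder, which only increases the error.

\begin{theorem}\label{thm:main}
There are a deterministic environment, a supervisor and a policy class $\Theta$ such that
\begin{itemize}
\item $F$ has a unique minimizer $\theta^*$ and a unique maximizer $\theta^\dagger\ne\theta^*$,
\item $\theta^N_{HC}=\theta^*$ for all $N\ge1$,
\item $\theta^N_{RC}=\theta^\dagger$ for all $m\ge1$ and $N\ge 2m$.
\end{itemize}
In particular, $\lim_{N}\theta^N_{HC}=\theta^*$ and $\lim_{N}\theta^N_{RC}\neq\theta^*$ both hold with probability $1$, which gives Theorem 5.1 of~\cite{laskey2017} with $c=1$.
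\end{theorem}

\begin{proof}
Take $\mathcal X=\mathcal U=\mathbb R$, $T=1$, $l(u,v)=(u-v)^2$, and
\[
x_0=0,\qquad x_{t+1}=u_t-4x_t,\qquad \pi^*(x)=4x.
\]
The policies are the constants $\pi_\theta\equiv\theta$ with $\theta\in\Theta=[1,2]$.

Each trajectory contributes one label to~\eqref{eq:fit}, namely $y=\pi^*(x_1)=4u_0$. If the labels $y_1,\dots,y_N$ have mean $\bar y$, then
\[
\sum_{i}(\theta-y_i)^2=N(\theta-\bar y)^2+\sum_i(\bar y-y_i)^2,
\]
so the learned policy is the point of $[1,2]$ nearest to $\bar y$.

\emph{Objective.} A rollout of $\pi_\theta$ has label $4\theta$. Thus $F(\theta)=9\theta^2$, which gives $\theta^*=1$ and $\theta^\dagger=2$.

\emph{HC.} A demonstration has $u_0=\pi^*(0)=0$ and so has label $0$. Thus $\bar y=0$ and $\theta^N_{HC}=1$.

\emph{RC.} Each of the $N-m$ robot rollouts has label at least $4$, whichever policy produced it. For $N\ge2m$ this gives $\bar y\ge4(N-m)/N\ge2$, so $\theta^N_{RC}=2$.
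\end{proof}

The supervisor in this example is an optimal regulator, since it brings any state to the origin in one step. The RC limit is also the worst policy for that task, because $\pi_\theta$ ends at distance $\theta$ from the origin.

There is no conflict with the regret guarantee of~\cite{ross2011}. All rollout labels are at least $4$, so $\theta=2$ is the best choice in hindsight on every rollout, and the regret of RC stops growing after $m$ rollouts.

\subsection{Variations}
Each paragraph below changes one feature of the setting.

\noindent\textbf{Initial State:} The sum defining $J$ starts at $t=1$ in the problem statement of~\cite{laskey2017} and at $t=0$ in its proof. Counting $t=0$ adds a label $0$ to each trajectory. Then $F(\theta)=10\theta^2$ and $\theta^N_{HC}=1$. For RC we get $\bar y\ge2-2m/N$, so again $\theta^N_{RC}\to2$.

\noindent\textbf{Batches:} The proof uses only that each rolled-out policy lies in $\Theta$. It therefore applies when RC makes several rollouts between fits.

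\noindent\textbf{Noisy Labels:} Add i.i.d.\ zero-mean noise to the recorded labels. By the strong law of large numbers, almost surely $\bar y\to0$ for HC and $\liminf\bar y\ge4$ for RC. The two limits are unchanged.

\noindent\textbf{Stochastic Mixing:} Suppose that in rollout $k$ an independent coin hands the control $u_0$ to the supervisor with a prescribed probability $\beta_k$, where $\beta=\limsup_k\beta_k<1$. Replace $4$ by $g=4/(1-\beta)$ in the dynamics and in $\pi^*$. (Nothing changes if $\beta_k\to0$.) Then $F(\theta)=(g-1)^2\theta^2$ and $\theta^N_{HC}=1$. A label is $0$ if the supervisor chose $u_0$ and at least $g$ otherwise. The strong law for independent bounded variables gives $\liminf\bar y\ge g(1-\beta)=4$ for RC, so $\theta^N_{RC}\to2$ almost surely.

\noindent\textbf{Indicator Loss:} The same idea works with finitely many states, the $0/1$ loss and the two constant policies $\Theta=\{L,R\}$ of~\cite{laskey2017}. Let $\mathcal U=\{L,R,S\}$ and $T=5$. At the initial state, the control selects one of three disjoint chains of five states. The chain is then traversed regardless of later controls, and its last state is absorbing. The supervisor chooses $S$ at the initial state and labels the chains as follows.
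\[
\begin{array}{c|c|c}
\text{chain} & \text{labels} & \#L-\#R\\ \hline
S & L\,S\,S\,S\,S & +1\\
L & L\,L\,R\,R\,R & -1\\
R & R\,S\,S\,S\,S & -1
\end{array}
\]
Here $F(L)=3<4=F(R)$, and~\eqref{eq:fit} returns whichever of $L$ and $R$ is the more frequent label. The total of $\#L-\#R$ is $N$ for HC. For RC it is $m-(N-m)$, however ties are broken. Hence $\theta^N_{HC}=L$ for all $N$, and $\theta^N_{RC}=R$ for all $N>2m$.

\section{Discussion and Future Work}
The separation between HC and RC needs neither random dynamics nor a poor initial policy. In Theorem~\ref{thm:main}, RC starts at the optimum and its own data lead it away. More initial demonstrations only postpone the failure.

Like the original theorem, the result concerns the limit of the RC iterates. A variant that returns the best iterate on validation, as proposed in~\cite{ross2011}, would recover $\theta^*$ in our examples, because the first iterate is the HC policy. The examples also rely on a class that cannot represent the supervisor, and they do not indicate how often RC fails in practice. A natural next step is to find checkable conditions on such a class under which the RC limit is no worse than its HC initialization.

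\end{document}
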